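\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hk}{\mathcal{H}_K}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\est}{\beta_{\mathbf{X}}^{\lambda}}

\title{On a short proof of the error bounds for\\
regularized Radon-Nikodym differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

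\begin{abstract}
We consider the recovery of a Radon-Nikodym derivative from two samples by a
general regularization scheme in a reproducing kernel Hilbert space. Nguyen,
Zellinger and Pereverzyev bounded the error of this method, in norm and
pointwise, under source conditions on the derivative and on the kernel. We
obtain both bounds from one inequality. Its proof needs only eigenvector
expansions and Bernstein's inequality in Hilbert space, and it treats all index
functions alike. The assumptions become weaker, and the dependence on the
confidence level improves.
\end{abstract}

\section{Introduction}

The subject of this paper is the accuracy with which kernel methods recover the
Radon-Nikodym derivative $dq/dp$ from samples of two probability measures $p$
and $q$.

In a reproducing kernel Hilbert space (RKHS) the derivative solves an ill-posed
linear equation. Regularizations of this equation were studied by
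\citet{kanamori}, \citet{que} and \citet{gizewski}, and related estimators have
recently been analyzed under power-type source conditions by \citet{liu1} and
\citet{liu2}. The main result of \citet{nzp} accounts at once for a general
regularization scheme, a general source condition and the capacity of the space.
It consists of a bound in the RKHS norm (their Theorem~11) and a pointwise bound
(their Theorem~15).

The original proof estimates the approximation error in four cases, one for each
of the two bounds and each of two classes of index functions. It relies on the
Cordes inequality, on a perturbation bound for Lipschitz functions of operators,
and on several results of \citet{lu}, among them the whole approximation error
estimate in the RKHS norm and a bound for the product of a regularized operator
with its empirical inverse.

Simpler arguments are known for regression. \citet{blanchard} dispensed with
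operator monotonicity by means of a relative perturbation bound in the
Hilbert--Schmidt norm. The simplest argument we know, and the closest to ours,
is that of \citet{gupta}. They admit any index function covered by the
qualification, because they majorize the residual of the scheme by a power of
the resolvent and perturb only that power. We take this idea from them. To carry
it out, they split the exponent into its integer and fractional parts, and use a
telescoping identity for the first, and a Neumann series and the Cordes
inequality for the second. They also need a lower bound on the regularization
parameter that grows with the confidence level, so their argument does not reach
the whole range of parameters allowed by \citet{nzp}.

Here the powers of the resolvent are compared in one step, by a scalar
inequality applied to each eigenvector (Lemma~\ref{lem:power}). The whole range
of parameters is reached by using Bernstein's inequality at an enlarged
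parameter (Lemma~\ref{lem:sample}). A single estimate,
Proposition~\ref{prop:main}, then gives both theorems. Bernstein's inequality is
the only result that we quote without proof.

\section{Setting and auxiliary estimates}

Let $p$ and $q$ be probability measures on $\bX\subset\mathbb{R}^d$, with
i.i.d.\ samples $x_1,\dots,x_n$ from $p$ and $x_1',\dots,x_m'$ from $q$. Let
$\hk$ be the RKHS of a continuous kernel $K$ with $K(x,x)\le\kappa_0^2$, and
suppose that $\beta=dq/dp$ belongs to $\hk$. The space $\hk$ is separable. We
write $\norm{\cdot}$ for its norm and for the operator norm, and $\hs{\cdot}$
for the Hilbert--Schmidt norm. With $K_x=K(\cdot,x)$ and
$(f\otimes g)v=\langle g,v\rangle f$, put
\[
T=\int_\bX K_x\otimes K_x\,dp(x),\qquad
\hT=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad
\hu=\frac1m\sum_{j=1}^mK_{x_j'}.
\]
In \citet{nzp} these are denoted by $J_p^*J_p$, $S_{X_p}^*S_{X_p}$ and
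$S_{X_q}^*S_{X_q}\mathbf{1}$. By the reproducing property,
$T\beta=\int\beta(x)K_x\,dp(x)=\int K_x\,dq(x)=\mathbb{E}\hu$.

The operators $T$ and $\hT$ are compact and self-adjoint, with spectra in
$[0,\kappa_0^2]$. Expansion in an eigenbasis of $\hT$ shows that
\begin{equation}\label{eq:dom}
|f_1|\le|f_2|\ \text{ on }[0,\kappa_0^2]
\quad\Longrightarrow\quad
\norm{f_1(\hT)v}\le\norm{f_2(\hT)v}\ \text{ for all }v\in\hk .
\end{equation}
For $\lam>0$ and $\delta\in(0,1)$ we use the abbreviations
\[
h(t)=\frac{\lam}{\lam+t},\qquad R=h(T),\qquad \hR=h(\hT),\qquad
\eps=m^{-1/2}+n^{-1/2},\qquad L=\log\frac6\delta>1 .
\]
Capacity is measured by the regularized Christoffel function, its mean and its
supremum:
\[
C_\lam(x)=\norm{(\lam I+T)^{-1/2}K_x}^2=\frac{\norm{R^{1/2}K_x}^2}{\lam},\qquad
\cN(\lam)=\int_\bX C_\lam\,dp,\qquad \cN_\infty(\lam)=\sup_{x\in\bX}C_\lam(x).
\]
The function $\cN$ is non-increasing, and it is positive because
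$\int\langle\beta,K_x\rangle\,dp(x)=1$. We fix $a>0$ and $b\ge\norm{T}$ and
consider parameters such that
\begin{equation}\label{eq:adm}
0<\lam\le b,\qquad \cN(\lam)\le an\lam .
\end{equation}
For $a=1$ the second inequality is the condition $\lam\ge\lam_*$ of \citet{nzp},
where $\lam_*$ solves $\cN(\lam_*)=n\lam_*$. The letter $c$ stands for positive
constants, not always the same, that are independent of $m,n,\lam,\delta$
and $x$.

We quote Bernstein's inequality in the following form.

\begin{lemma}[{\citealp{pinelis}; \citealp[Lemma~2]{smale}}]\label{lem:bern}
Let $Z_1,\dots,Z_k$ be i.i.d.\ random elements of a separable Hilbert space with
$\norm{Z_1}\le M$. With probability at least $1-2e^{-L}=1-\delta/3$,
\[
\Big\lVert\frac1k\sum_{i=1}^kZ_i-\mathbb{E}Z_1\Big\rVert
\le\frac{2ML}{k}+\sqrt{\frac{2L\,\mathbb{E}\norm{Z_1}^2}{k}} .
\]
\end{lemma}

On this event the left-hand side is also at most $4M\sqrt{L/k}$. For $L\le k$
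this follows from the lemma, and for $L>k$ from the trivial bound $2M$.

The next lemma contains all that we need to know about the samples. A
comparison with logarithmic loss like \eqref{eq:compare}, obtained by enlarging
the parameter, is also used by \citet{lin}.

\begin{lemma}\label{lem:sample}
If $\lam$ satisfies \eqref{eq:adm}, then with probability at least $1-\delta$
\begin{gather}
\hs{R^{1/2}(\hT-T)}+\norm{R^{1/2}(\hT\beta-\hu)}
\le c\,\eps\sqrt{L\lam\cN_\infty(\lam)},\label{eq:noise}\\
\norm{\hR^{1/2}f}\le c\sqrt L\,\norm{R^{1/2}f}
\quad\text{for all }f\in\hk .\label{eq:compare}
\end{gather}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:bern} three times. Let $M=\sqrt{\lam\cN_\infty(\lam)}$.
The vectors $R^{1/2}K_{x_j'}$ have norm at most $M$, and the operators
$(R^{1/2}K_{x_i})\otimes K_{x_i}$ have Hilbert--Schmidt norm at most
$\kappa_0M$. Hence, with probability at least $1-2\delta/3$,
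\[
\norm{R^{1/2}(\hu-T\beta)}\le4M\sqrt{L/m},\qquad
\hs{R^{1/2}(\hT-T)}\le4\kappa_0M\sqrt{L/n}.
\]
Since $\hT\beta-\hu=(\hT-T)\beta-(\hu-T\beta)$, this gives \eqref{eq:noise}.

Now let $\mu=\tau L\lam$ with a constant $\tau\ge1$, and let $B=\mu I+T$. The
operators $Z_i=\mu^{-1/2}(B^{-1/2}K_{x_i})\otimes K_{x_i}$ satisfy
$\hs{Z_i}\le\kappa_0^2/\mu$ and
$\mathbb{E}\hs{Z_i}^2\le\kappa_0^2\cN(\mu)/\mu$. So, with probability at least
$1-\delta/3$,
\[
\norm{B^{-1/2}(T-\hT)B^{-1/2}}
\le\mu^{-1/2}\hs{B^{-1/2}(T-\hT)}
\le\frac{2\kappa_0^2}{\tau n\lam}+\kappa_0\sqrt{\frac{2\cN(\mu)}{\tau n\lam}} .
\]
By \eqref{eq:adm} and the monotonicity of $\cN$, we have $1/(n\lam)\le a/\cN(b)$
and $\cN(\mu)/(n\lam)\le a$. We can therefore fix $\tau$, depending only on
$\kappa_0$, $a$ and $\cN(b)$, so that the right-hand side is at most $1/2$. Then
$T-\hT\le B/2$, and
\[
\lam I+T\le B\le2(\mu I+\hT)\le2\tau L(\lam I+\hT).
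\]
Inversion reverses the order of positive operators, so $\hR\le2\tau LR$. This is
\eqref{eq:compare}.
\end{proof}

\section{Regularization schemes and source conditions}

The approximation to be analyzed is
\[
\est=g_\lam(\hT)\hu .
\]
In this section we express the assumptions on $g_\lam$, $\beta$ and $K$ through
the function $h$.

\subsection{Regularization schemes}

Let $r_\lam(t)=1-tg_\lam(t)$. We assume that the scheme has qualification at
least $s>0$, in the sense that for some constants $\gamma_{-1},\gamma_0,\gamma_s$
and all $t\in[0,\kappa_0^2]$, $\lam\in(0,b]$,
\begin{equation}\label{eq:scheme}
\lam|g_\lam(t)|\le\gamma_{-1},\qquad |r_\lam(t)|\le\gamma_0,\qquad
t^s|r_\lam(t)|\le\gamma_s\lam^s .
\end{equation}
The point $t=0$ has to be included, because $g_\lam$ is applied to an operator
of finite rank. It follows that $(\lam+t)|g_\lam(t)|\le\gamma_{-1}+1+\gamma_0$
and $(\lam+t)^s|r_\lam(t)|\le2^s\max\{\gamma_0,\gamma_s\}\lam^s$, that is,
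\begin{equation}\label{eq:filter}
|g_\lam|\le\frac{c}{\lam}\,h,\qquad |r_\lam|\le c\,h^s .
\end{equation}

\subsection{Source conditions}

By an index function we mean a continuous non-decreasing function on $[0,b]$
that vanishes at $0$ and nowhere else. As in \citet{mathe}, a number $\sigma>0$
\emph{covers} an index function $\varphi$ if, for some constant $D\ge1$,
\begin{equation}\label{eq:cover}
\varphi(t)\le D\varphi(\lam)(t/\lam)^\sigma\qquad\text{for }0<\lam\le t\le b .
\end{equation}
The notion used by \citet{nzp} is the case $D=1$. If $\sigma$ covers $\varphi$,
then so does every larger number.

\begin{assumption}\label{ass}
There are index functions $\varphi$ and $\xi$, with $\xi$ covered by $1/2$, and
elements $\nu,v_x\in\hk$ with $\sup_{x\in\bX}\norm{v_x}<\infty$, such that
\[
\beta=\varphi(T)\nu,\qquad K_x=\xi(T)v_x\quad\text{for all }x\in\bX .
\]
\end{assumption}

These are the two source conditions of \citet{nzp}, without the requirement that
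$\xi$ be operator concave.

If $\sigma$ covers $\varphi$, then $h^\sigma(t)\varphi(t)\le D\varphi(\lam)$ on
$[0,b]$. For $t\le\lam$ this holds by monotonicity, and for $t\ge\lam$ by
\eqref{eq:cover} and $h(t)\le\lam/t$. The same applies to $\xi$ with
$\sigma=1/2$. Thus Assumption~\ref{ass} gives, for $0<\lam\le b$,
\begin{gather}
\norm{R^\sigma\beta}\le c\,\varphi(\lam)
\quad\text{if $\sigma$ covers $\varphi$},\label{eq:beta}\\
\sqrt{\lam\cN_\infty(\lam)}=\sup_{x\in\bX}\norm{R^{1/2}K_x}\le c\,\xi(\lam).
\label{eq:kernel}
\end{gather}

Let $\alpha=0$ for the bound in norm and $\alpha=1/2$ for the pointwise bound.
Our only further hypothesis will be that $s-\alpha$ covers $\varphi$. In its
place, \citet{nzp} assume one of the following.
\begin{itemize}
\item[(A)] The function $\varphi$ is operator monotone, and $s\ge1+\alpha$.
\item[(B)] $\varphi=\vartheta\psi$, where $\vartheta$ is non-decreasing and
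Lipschitz, $\psi$ is operator monotone, $\vartheta(0)=\psi(0)=0$, and
$t^{s-3/2}/\vartheta(t)$ is non-decreasing.
\end{itemize}
The qualification in (A) is implicit in their statements. For the pointwise
bound it enters through the constant $\gamma_{3/2}$ in their Proposition~13, and
Section~\ref{sec:example} shows that it cannot be lowered for either bound.

The next lemma serves only to check that our hypothesis includes theirs. It
rests on a known property of operator monotone functions, which we verify with
$2\times2$ matrices.

\begin{lemma}\label{lem:classes}
Each of {\rm(A)} and {\rm(B)} implies that $s-\alpha$ covers $\varphi$.
\end{lemma}

\begin{proof}
In case (A) put $\psi=\varphi$. Let $0<\lam\le t\le b/2$, and take a unit vector
$w\in\mathbb{R}^2$ with $w_1^2=\lam/(2t)$. For $y\in\mathbb{R}^2$,
\[
t\langle w,y\rangle^2\le2tw_1^2y_1^2+2tw_2^2y_2^2\le\lam y_1^2+by_2^2 .
\]
So $t\,ww^\top\le\operatorname{diag}(\lam,b)$, and hence
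$\psi(t)ww^\top\le\operatorname{diag}(\psi(\lam),\psi(b))$. The upper left
entries give $\psi(t)\le2\psi(\lam)t/\lam$. For $0<\lam\le t\le b$ we apply this
to $\min\{\lam,b/2\}$ and $\min\{t,b/2\}$, and find
$\psi(t)\le D\psi(\lam)t/\lam$ with $D=2\psi(b)/\psi(b/2)$. This settles (A). In
case (B) we multiply by $\vartheta(t)\le\vartheta(\lam)(t/\lam)^{s-3/2}$ and see
that $s-1/2$ covers $\varphi$.
\end{proof}

\section{Error estimate in the RKHS norm}

We first compare the powers of $R$ and $\hR$. Passing from a scalar inequality
to a Hilbert--Schmidt inequality by means of eigenvectors is a classical device;
for its use with relative perturbations see \citet[Appendix~A]{blanchard}.

\begin{lemma}\label{lem:power}
For $\sigma>0$ and $\bar\sigma=\max\{1,\sigma\}$,
\[
\norm{\hR^\sigma-R^\sigma}\le\frac{\bar\sigma}{\lam}\,\hs{R^{1/2}(\hT-T)} .
\]
\end{lemma}

\begin{proof}
For $t,u\ge0$ let $y=(\lam+\min\{t,u\})/(\lam+\max\{t,u\})\in(0,1]$. Since
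$h\le1$,
\[
|h^\sigma(u)-h^\sigma(t)|\le1-y^\sigma\le\bar\sigma(1-y)
\le\bar\sigma\,\frac{|u-t|}{\lam+t}.
\]
Let $(e_j)$ be an orthonormal basis with $Te_j=t_je_j$. We take $t=t_j$, regard
both sides as functions of $u$, and obtain from \eqref{eq:dom}
\[
\norm{(\hR^\sigma-R^\sigma)e_j}
=\norm{(h^\sigma(\hT)-h^\sigma(t_j)I)e_j}
\le\bar\sigma\,\frac{\norm{(\hT-t_jI)e_j}}{\lam+t_j}
=\frac{\bar\sigma}{\lam}\,\norm{(\hT-T)Re_j}.
\]
Summing the squares gives
$\hs{\hR^\sigma-R^\sigma}\le\bar\sigma\lam^{-1}\hs{(\hT-T)R}$. It remains to pass
to the adjoint on the right and to use $\norm{R^{1/2}}\le1$.
\end{proof}

Both theorems will be read off from the following estimate.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, let $\alpha\in\{0,1/2\}$, and let $s-\alpha$ cover
$\varphi$. If $\lam$ satisfies \eqref{eq:adm}, then on the event of
Lemma~\ref{lem:sample}
\[
\norm{\hR^{-\alpha}(\beta-\est)}
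\le c\Big(\varphi(\lam)+L\eps\,\frac{\xi(\lam)}{\lam}\Big).
\]
\end{proposition}

\begin{proof}
Put $\sigma=s-\alpha$ and $z=\hT\beta-\hu$, so that
$\beta-\est=r_\lam(\hT)\beta+g_\lam(\hT)z$. By \eqref{eq:filter} we have
$h^{-\alpha}|r_\lam|\le ch^\sigma$ and $h^{-\alpha}|g_\lam|\le ch^{1/2}/\lam$.
Using first \eqref{eq:dom}, and then Lemma~\ref{lem:power} and
\eqref{eq:compare}, we get
\begin{align*}
\norm{\hR^{-\alpha}(\beta-\est)}
&\le c\,\norm{\hR^\sigma\beta}+\frac c\lam\,\norm{\hR^{1/2}z}\\
&\le c\,\norm{R^\sigma\beta}
+\frac{c\norm{\beta}}{\lam}\,\hs{R^{1/2}(\hT-T)}
+\frac{c\sqrt L}{\lam}\,\norm{R^{1/2}z}.
\end{align*}
The first term is at most $c\varphi(\lam)$ by \eqref{eq:beta}. The other two are
at most $cL\eps\xi(\lam)/\lam$ by \eqref{eq:noise} and \eqref{eq:kernel}.
\end{proof}

Let $\theta_{\varphi,\xi}(t)=t\varphi(t)/\xi(t)$, and let $\lam_{m,n}\in(0,b]$
denote a solution of $\theta_{\varphi,\xi}(\lam)=\eps$.

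\begin{theorem}\label{thm:norm}
Let Assumption~\ref{ass} hold, and let $s$ cover $\varphi$. For each
$\lam\in[\lam_*,b]$, with probability at least $1-\delta$,
\[
\norm{\beta-\est}\le
c\Big(\varphi(\lam)+(m^{-1/2}+n^{-1/2})\frac{\xi(\lam)}{\lam}\Big)
\log\frac6\delta .
\]
For $\lam=\lam_{m,n}$, whether or not $\lam_{m,n}\ge\lam_*$, with probability at
least $1-\delta$,
\[
\norm{\beta-\est}\le c\,\varphi(\lam_{m,n})\log\frac6\delta .
\]
\end{theorem}

\begin{proof}
For $\lam\in[\lam_*,b]$, condition \eqref{eq:adm} holds with $a=1$. For
$\lam=\lam_{m,n}$ we have $\eps\xi(\lam)/\lam=\varphi(\lam)$, so
\eqref{eq:kernel} gives
\[
\frac{\cN(\lam)}{n\lam}\le\eps^2\,\frac{\cN_\infty(\lam)}{\lam}
\le c\Big(\eps\,\frac{\xi(\lam)}{\lam}\Big)^2\le c\,\varphi^2(b).
\]
Thus \eqref{eq:adm} holds with an $a$ that does not depend on $m$ and $n$. In
both cases we apply Proposition~\ref{prop:main} with $\alpha=0$.
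\end{proof}

\begin{remark}\label{rem:norm}
Theorem~11 of \citet{nzp} states these two bounds under (A) or (B), with the
factors $\log^2(2/\delta)$ and $\log^2(1/\delta)$, respectively. It follows from
Theorem~\ref{thm:norm} and Lemma~\ref{lem:classes}, because
$1<L\le3\log(2/\delta)$ for all $\delta$, and $L\le c\log(1/\delta)$ when
$\delta$ is bounded away from $1$. A bound with the factor $\log^2(1/\delta)$
can hold only in that range; see Section~\ref{sec:example}.

For $\varphi(t)=t^\eta$ and $\xi(t)=t^\varsigma$, $0<\varsigma\le1/2$, the
resulting order is $\eps^{\eta/(\eta+1-\varsigma)}$. By Theorem~\ref{thm:norm},
every scheme with $s\ge\eta$ attains it.
\end{remark}

\section{Error estimate for point values}

For point values we move half a power of $\hR$ onto the kernel section.

\begin{theorem}\label{thm:point}
Let Assumption~\ref{ass} hold, and let $s-1/2$ cover $\varphi$. For each
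$\lam\in[\lam_*,b]$, with probability at least $1-\delta$,
\[
\sup_{x\in\bX}|\beta(x)-\est(x)|\le
c\,\xi(\lam)\Big(\varphi(\lam)+(m^{-1/2}+n^{-1/2})\frac{\xi(\lam)}{\lam}\Big)
\log^{3/2}\frac6\delta .
\]
For $\lam=\lam_{m,n}$, with probability at least $1-\delta$,
\[
\sup_{x\in\bX}|\beta(x)-\est(x)|\le
c\,\xi(\lam_{m,n})\varphi(\lam_{m,n})\log^{3/2}\frac6\delta .
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:adm} was verified for both choices of $\lam$ in the proof of
Theorem~\ref{thm:norm}. On the event of Lemma~\ref{lem:sample}, which does not
depend on $x$, the inequalities \eqref{eq:compare} and \eqref{eq:kernel} give
\[
|\beta(x)-\est(x)|
=\big|\big\langle\hR^{1/2}K_x,\hR^{-1/2}(\beta-\est)\big\rangle\big|
\le c\sqrt L\,\xi(\lam)\,\norm{\hR^{-1/2}(\beta-\est)} .
\]
Now apply Proposition~\ref{prop:main} with $\alpha=1/2$.
\end{proof}

\begin{remark}
Theorem~15 of \citet{nzp} states these bounds under (A) or (B), with the squared
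logarithms of Remark~\ref{rem:norm}. It follows from Theorem~\ref{thm:point} and
Lemma~\ref{lem:classes}, since $L^{3/2}\le L^2$. For the power functions of
Remark~\ref{rem:norm}, the pointwise order
$\eps^{(\eta+\varsigma)/(\eta+1-\varsigma)}$ is attained whenever
$s\ge\eta+1/2$.
\end{remark}

\section{An explicit illustration}\label{sec:example}

In quoting the theorems of \citet{nzp} we made two conditions explicit: the
qualification in (A), and the range of $\delta$ for the factor
$\log^2(1/\delta)$. The following example shows that both are necessary.

Let $\bX$ consist of one point, and let $K=1$. Then $p=q$, $\hk=\mathbb{R}$, and
$T$, $\hT$, $\hu$, $\beta$ are all equal to $1$. Assumption~\ref{ass} holds with
$b=1$, the operator monotone function $\varphi(t)=t$, and the operator concave
function $\xi(t)=\sqrt t$. For $s>0$ take
\[
g_\lam(t)=\frac{1-h^s(t)}{t}\quad(t>0),\qquad g_\lam(0)=\frac s\lam .
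\]
This scheme satisfies \eqref{eq:scheme} with $\gamma_{-1}=s$ and
$\gamma_0=\gamma_s=1$. For integer $s$ it is the iterated Lavrentiev
regularization. For all samples, the error in norm and the pointwise error are
both equal to
\[
r_\lam(1)=\Big(\frac{\lam}{1+\lam}\Big)^s .
\]
Fix $\lam$ and $\delta$, and let $m,n\to\infty$, so that $\lam_*\to0$. The bound
in norm then requires $r_\lam(1)=O(\lam)$ as $\lam\to0$, and the pointwise bound
requires $r_\lam(1)=O(\lam^{3/2})$. Hence $s\ge1+\alpha$ is necessary in (A).
Finally, the error is positive and not random, so it admits no bound that tends
to zero as $\delta\to1$.

\end{document}
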